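# Probabilistic Neurosymbolic Learning Without a Gap Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic neurosymbolic models learn from the gradient of a weighted model count. The WeightME estimator approximates one partial derivative from a constant number of model samples, provided that the posterior marginal of the variable is bounded away from its weight. We prove that this gap assumption is unnecessary for $k$-CNF formulas once the weights carry independent noise. For noisy weights bounded away from zero and one, a constant number of model samples approximates the *entire gradient* with small relative error, whatever the size of the formula. Furthermore, all partial derivatives can be approximated simultaneously, each with small relative error, using a logarithmic number of SAT calls in total. Lastly, we show that approximation is #P-hard if either the noise or the clausal form is dropped.

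## 1. Introduction

Probabilistic neurosymbolic methods train a neural network to maximize the probability that its predictions satisfy a logical formula (Manhaeve et al., 2018; Xu et al., 2018). This probability is a weighted model count (WMC). It is usually tiny, so a useful guarantee on its gradient must bound the relative error.

Maene et al. (2024) obtained such a guarantee by sampling models of the formula. Their main theorem approximates the derivative for a variable $x$ from $O(\lambda^{-2}\epsilon^{-2}\log(1/\delta))$ samples, assuming the gap $|P(x\mid\phi)-w(x)|>\lambda$. To our knowledge, it is still the strongest guarantee of this kind. However, the gap amounts to a lower bound on the very derivative being estimated. It can be exponentially small on simple 2-CNFs, even at random weights. The theorem also treats one coordinate, whereas learning uses the whole vector. We therefore ask what can be guaranteed *without assuming anything about the gradient*.

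In Section 3, we show that some hypothesis is unavoidable. Approximating the gradient of a 3-CNF at fixed weights is #P-hard, which strengthens the NP-hardness shown by Maene et al.

In Section 4, we prove that noise in the weights can replace the gap. The number of samples needed for one derivative then depends on the formula only through the number and width of the clauses containing that variable.

In Section 5, we prove our main result: for every $k$-CNF with noisy weights bounded away from zero and one, *a constant number of weighted model samples approximates the whole gradient*. The proof shows that the squared norm of the gradient of the loss $-\ln\mathrm{WMC}$ is, with high probability, at least proportional to the loss itself. We also give a polynomial bound for clauses of any width.

Finally, Section 6 turns our bounds into polynomial-time algorithms with logarithmically many SAT calls.

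## 2. Weighted Model Counting

Let $\phi$ be a formula over $x_1,\dots,x_n$ with weights $w_i=w(x_i)\in[0,1]$ and $w(\neg x_i)=1-w_i$. A consistent set of literals $\pi$ has probability $P(\pi;w)=\prod_{l\in\pi}w(l)$. It is an *implicant* if all its extensions are models. We write $\phi\mid\pi$ for $\phi$ conditioned on $\pi$, and
$$Z=\mathrm{WMC}(\phi)=\sum_{M\models\phi}P(M;w),\qquad L=-\ln Z,\qquad g=\nabla\ln Z.$$
The count $Z$ is multilinear in $w$, with derivatives
$$\partial_xZ=\mathrm{WMC}(\phi\mid x)-\mathrm{WMC}(\phi\mid\neg x).$$
A *weighted model sample* is a model $M$ drawn with probability $P(M;w)/Z$.

A $k$-CNF has at most $k$ literals per clause. To exclude trivial cases, CNFs are satisfiable, have $m\ge1$ clauses, and never repeat a variable within a clause. Norms are Euclidean, and $\epsilon,\delta\in(0,1/2]$.

**Definition 2.1.** An estimator $\hat y$ is an $(\epsilon,\delta)$*-approximation* of a scalar or vector $y$ if $\Pr(\|\hat y-y\|>\epsilon\|y\|)\le\delta$. When the weights are random, the probability includes their randomness.

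WeightME estimates $g$ by averaging $\nabla\ln P(M;w)$ over weighted model samples. By Theorem 5.3 of Maene et al. (2024), $\ln(2/\delta)/(2\epsilon^2\lambda^2)$ samples $(\epsilon,\delta)$-approximate $\partial_xZ$ if $Z$ is given, $w(x)\in(0,1)$, and
$$|P(x\mid\phi)-w(x)|=w(x)w(\neg x)\frac{|\partial_xZ|}{Z}>\lambda.\tag{1}$$
We replace (1) with a condition that does not involve the formula.

**Definition 2.2.** Random weights are $\sigma$*-smooth* if $w_1,\dots,w_n$ are independent and each has a density of at most $1/\sigma$ on $[0,1]$. They are $(\alpha,\sigma)$*-smooth* if they also lie in $[\alpha,1-\alpha]$, where $0<\alpha<1/2$.

A learner can enforce smoothness at every training step. Given arbitrary network outputs $o_i\in[0,1]$, it sets $w_i=\alpha+(1-2\alpha-\sigma)o_i+\sigma U_i$ with fresh uniform $U_i\in[0,1]$. Smoothness does not imply (1), and it does not rescue WeightME itself.

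**Example 1.** Take $\phi=\bigwedge_{j=1}^N(y\vee z_j)$ with any weights in $[\alpha,1-\alpha]$, for a fixed $\alpha$. Here $Z=w(y)+w(\neg y)\prod_jw(z_j)$, so the gap of each $z_j$ is at most $(1-\alpha)^N/\alpha$. Moreover, $\|g\|=O(1)$, while each $z_j$-coordinate of WeightME has variance $\Omega(1)$. To reach a constant relative mean squared error, WeightME needs exponentially many samples for $\partial_{z_j}Z$, and $\Omega(N)$ samples for the vector $g$.

## 3. The Hardness of Cancellation

A SAT oracle suffices to approximate a count (Stockmeyer, 1983). A derivative, however, is a difference of two counts that may nearly cancel.

**Theorem 3.1.** *Computing $\nabla Z$, or a specified partial derivative, with relative error $1/2$ is #P-hard under Turing reductions in both of the following settings.*

*(a) The formula is a 3-CNF and all weights equal $1/2$.*

*(b) The formula is unrestricted, $\alpha$ is fixed, and the algorithm may choose any weights in $[\alpha,1-\alpha]$.*

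*Proof.* See Appendix A.1. ∎

In either setting, a polynomial-time $(1/2,1/3)$-approximation with a SAT oracle would give $\mathrm{P}^{\#\mathrm P}\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ (Toda, 1991), so it would collapse. Thus neither clausal form nor noise suffices alone.

## 4. Single Derivatives Without a Gap

Noise helps because a multilinear polynomial in few variables is rarely close to zero. The next lemma is a variant of one by Kalai & Teng (2008). For a set of variables $S$ and $a\in\{0,1\}^S$, let $p[a]$ be the value of $p(w)$ after the weights in $S$ are replaced by $a$. Let $\mathrm{osc}_S=\max_aZ[a]-\min_aZ[a]$.

**Lemma 4.1.** *Let the weights be $\sigma$-smooth and $|S|\le r$. Conditionally on the weights outside $S$, and with $0/0=0$:*

*(a) $\mathbb E\,|p[a]/p(w)|^{1/2}\le(8/\sigma)^{r/2}$ for every multilinear $p$ and every $a$;*

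*(b) $\Pr(\|\nabla Z\|<t\,\mathrm{osc}_S)\le\sqrt{rt(8/\sigma)^r}$ for every $t>0$.*

*Proof.* See Appendix A.2. ∎

In Example 1, almost every sample is wasted because $z_j$ is irrelevant to it. We instead sample only interpretations in which the variable matters.

**Definition 4.2.** Let $\phi^x=(\phi\mid x)\oplus(\phi\mid\neg x)$ and $J_x=\mathrm{WMC}(\phi^x)$. The *pivot estimator* draws a weighted model sample $M$ of $\phi^x$. It returns $J_x$ if $M$ satisfies $\phi\mid x$, and $-J_x$ otherwise. The *cancellation ratio* is $\kappa_x=J_x/|\partial_xZ|$. If $J_x=0$, the estimator returns $0$ and we set $\kappa_x=1$.

**Theorem 4.3.** *Given $J_x$, the mean of $s$ pivot estimates is unbiased for $\partial_xZ$. It is an $(\epsilon,\delta)$-approximation in each of the following cases.*

*(a) The formula and the fixed weights are arbitrary, and $s\ge2\kappa_x^2\epsilon^{-2}\ln(2/\delta)$. The gap (1) implies $\kappa_x<1/\lambda$.*

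*(b) The weights are $\sigma$-smooth and $\phi=\psi\wedge C_1\wedge\dots\wedge C_\Delta$, where $\psi$ is any formula without $x$, each $C_j$ is a clause of at most $k$ literals that mentions $x$, and*
$$s\ge32\,(\Delta/\delta)^4(8/\sigma)^{2k-2}\epsilon^{-2}\ln(4/\delta).$$

*Proof.* The key to (b) is the bound
$$\mathbb E\sqrt{\kappa_x}\le\Delta\,(8/\sigma)^{(k-1)/2}\qquad(\Delta\ge1).\tag{2}$$
Appendix A.3 gives the details. ∎

Part (a) recovers the sample bound of WeightME up to a factor of four, with $J_x$ in the role of $Z$. Part (b) needs no gap and does not depend on the size of $\psi$. Section 6 removes the need to know $J_x$.

The exponent of $\sigma$ cannot be improved for this estimator. For the parity of $k$ variables with weights in $[\frac{1-\sigma}2,\frac{1+\sigma}2]$, we have $J_x=1$ and $|\partial_xZ|\le\sigma^{k-1}$. The relative variance $\kappa_x^2-1$ is then at least $\sigma^{2-2k}-1$.

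## 5. The Whole Gradient

The pivot estimator needs separate samples for each variable, and its bound grows with $\Delta$. We now estimate the gradient as a vector from one set of samples of $\phi$.

### 5.1. Bounded clause width

Let $\phi$ be a $k$-CNF. We shrink a model $M$ to an implicant $\pi(M)$ as follows. Start with $\rho=\emptyset$, and repeat these steps for rounds $j=1,\dots,k$.

1. Form the residual CNF $\phi\mid\rho$ by deleting satisfied clauses and false literals.
2. Greedily select a maximal family $\mathcal F_j$ of variable-disjoint residual clauses, in a fixed order that does not depend on $w$.
3. Read the values in $M$ of all variables of $\mathcal F_j$, and add them to $\rho$.

By maximality, a clause that survives a round loses a literal. A model never produces an empty clause, so no clause survives all $k$ rounds. The final $\rho$ is therefore an implicant, which we call $\pi(M)$.

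**Definition 5.1.** The *implicant estimator* draws a weighted model sample $M$ of $\phi$ and returns the vector $X=X(\pi(M))$, where
$$X_i(\pi)=\frac{\mathbb 1(x_i\in\pi)}{w(x_i)}-\frac{\mathbb 1(\neg x_i\in\pi)}{w(\neg x_i)}.$$

Every extension of $\pi(M)$ shrinks to $\pi(M)$. The set $\Pi$ of these implicants thus partitions the models, and $Z=\sum_{\pi\in\Pi}P(\pi;w)$. Since $X(\pi)=\nabla\ln P(\pi;w)$, differentiating this sum shows that $X$ is unbiased for $g$.

**Theorem 5.2 (Main theorem).** *There is a constant $K=(\alpha\sigma)^{-O(k^2)}$ such that the following holds for every $k$-CNF with $(\alpha,\sigma)$-smooth weights. The mean $\hat g$ of $s$ implicant estimates is an $(\epsilon,\delta)$-approximation of the vector $g=\nabla\ln\mathrm{WMC}(\phi)$ whenever*
$$s\ge(K/\delta)^K\,\epsilon^{-2}.$$
*Moreover, $\mathbb E\|\hat g-g\|^2\le(K/s)\,\mathbb E\|g\|^2$ for every $s$.*

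The theorem follows by comparing both the variance and the squared gradient with the loss.

**Theorem 5.3.** *In the same setting, there is a constant $K_0=(\alpha\sigma)^{-O(k^2)}$ such that:*

*(a) $\mathbb E[\|X\|^2\mid w]\le K_0L$;*

*(b) $\mathbb E\|g\|^2\ge\mathbb E L/K_0$;*

*(c) $\Pr(\|g\|^2<\eta L)\le K_0\,\eta^{1/K_0}$ for every $\eta\in(0,1)$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 5.2.* By (a), $\mathbb E[\|\hat g-g\|^2\mid w]\le K_0L/s$. Together with (b), this gives the second claim for $K\ge K_0^2$.

For the first claim, take $\eta=(\delta/(2K_0))^{K_0}$. By (c), $\|g\|^2\ge\eta L$ except with probability $\delta/2$. For such weights, Markov's inequality gives
$$\Pr(\|\hat g-g\|>\epsilon\|g\|\mid w)\le\frac{K_0}{s\epsilon^2\eta}.$$
This is at most $\delta/2$ when $s\ge(2K_0/\delta)^{K_0+1}\epsilon^{-2}$. So $K=2K_0^2$ suffices. ∎

We point out four consequences.

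1. The sample size is independent of the number of variables, the number of clauses, and the number of occurrences of a variable. By Example 1, WeightME has no such bound.
2. The estimate has cosine similarity at least $\sqrt{1-\epsilon^2}$ with $\nabla Z$, with probability at least $1-\delta$. This is the metric in the experiments of Maene et al. (2024). Given $Z$, the vector $Z\hat g$ is an $(\epsilon,\delta)$-approximation of $\nabla Z$.
3. Approximate sampling suffices. A total variation error of $\delta/s$ per sample, which is a constant, adds at most $\delta$ to the failure probability.
4. Rejection sampling finds a model in $1/Z$ expected trials. So no oracle is needed once training has made $Z$ inverse polynomial, even if no implicant dominates the count.

### 5.2. Arbitrary clause width

When all clauses are wide, $Z$ is close to one and it is better to work with $\neg\phi$. This only changes the sign of $\nabla Z$.

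**Theorem 5.4.** *Let $\phi$ be any CNF with $m$ clauses and $(\alpha,\sigma)$-smooth weights, and let $r=\lceil\ln(2m)/\alpha\rceil$. Put $\psi=\phi$ if some clause has at most $r$ literals, and $\psi=\neg\phi$ otherwise. With probability at least $1-\delta$,*
$$\|\nabla\ln\mathrm{WMC}(\psi)\|\ge t_\delta:=\frac{\delta^2(\sigma/8)^r}{rm^2}.$$

*Proof.* See Appendix A.4. ∎

For fixed $\alpha$ and $\sigma$, the quantity $1/t_\delta$ is polynomial in $m/\delta$. A single WeightME estimate has squared norm at most $n/\alpha^2$. By Markov's inequality, polynomially many model samples of $\psi$ therefore $(\epsilon,\delta)$-approximate $\nabla\ln\mathrm{WMC}(\psi)$.

## 6. From Samples to SAT Calls

A SAT call returns a model of the queried formula, or reports that there is none. The next lemma combines known techniques, credited in Section 7.

**Lemma 6.1.** *Consider a list of formulas of total size $N$ whose literal weights are all at least $\zeta>0$. With probability at least $1-\delta$, all their weighted model counts can be computed with relative error $\epsilon$. This takes time polynomial in $B=N\epsilon^{-1}\log(2/(\zeta\delta))$ and $O(\log B)$ SAT calls in total.*

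*Proof.* See Appendix A.5. ∎

**Theorem 6.2.** *Let $\phi$ be a CNF with $n$ variables and $m$ clauses. No count is given.*

*(a) Suppose that $\phi$ is a $k$-CNF and the weights are $\sigma$-smooth. With probability at least $1-\delta$, all $n$ partial derivatives of $Z$ can be computed, each with relative error $\epsilon$. This takes time polynomial in $B=nm(8/\sigma)^k/(\epsilon\delta)$ and $O(\log B)$ SAT calls in total.*

*(b) Suppose that the weights are $(\alpha,\sigma)$-smooth, with $\alpha$ and $\sigma$ fixed. For any clause width, $\nabla Z$ can be $(\epsilon,\delta)$-approximated in time polynomial in $B=nm/(\epsilon\delta)$ with $O(\log B)$ SAT calls.*

*Proof.* See Appendix A.6. ∎

Adding $\phi$ to the list of counted formulas gives the same guarantees for $\nabla\ln Z$. For constant $k$, part (a) remains polynomial, with logarithmically many calls, when the noise $\sigma$ is inverse polynomial. It also permits weights close to zero or one.

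## 7. Related work

The closest work is that of Maene et al. (2024), and the implicant estimator is a Rao-Blackwellization of their WeightME. Later work differentiates compiled circuits over semirings (Maene & De Raedt, 2025), or approximates the compilation with additive error bounds on the count (Badreddine et al., 2026). Our guarantees concern the relative error of the gradient and require no compilation.

Smoothed analysis is due to Spielman & Teng (2004). Kalai & Teng (2008) applied it to product distributions, using anti-concentration to learn decision trees. We apply that idea relative to counts that may be exponentially small. Writing a derivative in terms of pivotal events is classical (Russo, 1981), as is branching on maximal families of disjoint clauses (see Trevisan, 2004; Akmal & Williams, 2021).

Theorem 5.3 is a probabilistic form of the Polyak–Łojasiewicz inequality (Polyak, 1963). It is also a localization result, since $\|g\|^2$ is the mean overlap of two independent samples. We take this viewpoint, and the idea that a small overlap is stable under small changes of the weights, from the study of disordered systems (Comets et al., 2003; Bates & Chatterjee, 2020). Bates and Chatterjee assume Gaussian disorder, asymptotically nonnegative overlaps, and a low-temperature condition on a differentiable free energy. Our overlaps are signed, and the bound comes from the clause structure.

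Theorem 3.1 builds on the familiar hardness of comparing two counts (e.g., Faliszewski & Hemaspaandra, 2009). Lemma 6.1 uses hashing and powering (Stockmeyer, 1983), a reduction from weighted to unweighted counting (Chakraborty et al., 2015), and the census technique (Hemachandra, 1989; Chen & Toda, 1995).

## 8. Limitations

Our gap-free guarantees concern the gradient at the perturbed weights. Theorem 3.1 shows that this is unavoidable unless the polynomial hierarchy collapses. Theorem 5.2 needs noise on every variable, so it does not cover encodings with unweighted auxiliary variables. The proof of Theorem 4.3(b) only uses noise on the variables that share a clause with $x$.

The constants in Theorem 5.2 are large, and we have not evaluated the estimators empirically. The SAT queries of Section 6 are polynomially larger than the input. For clauses of unrestricted width, our polynomial-time guarantee bounds the error of the vector but not of each coordinate.

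## 9. Conclusion

For $k$-CNF formulas, noise in the weights can replace the gap assumption of WeightME. A constant number of model samples then approximates the whole gradient, and logarithmically many SAT calls approximate all its coordinates. Without the noise or the clausal form, the problem is #P-hard. It remains open whether the sample size in Theorem 5.2 can be made polynomial in $1/\delta$ with an absolute exponent.

## References

- Akmal, S. and Williams, R. MAJORITY-3SAT (and related problems) in polynomial time. *FOCS*, 2021.
- Badreddine, S., van Krieken, E., Serafini, L., and Vergari, A. Where to approximate in neurosymbolic inference? arXiv:2611.13862, 2026.
- Bates, E. and Chatterjee, S. Localization in Gaussian disordered systems at low temperature. *Annals of Probability*, 2020.
- Chakraborty, S., Fried, D., Meel, K. S., and Vardi, M. Y. From weighted to unweighted model counting. *IJCAI*, 2015.
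- Chen, Z.-Z. and Toda, S. The complexity of selecting maximal solutions. *Information and Computation*, 1995.
- Comets, F., Shiga, T., and Yoshida, N. Directed polymers in a random environment: path localization and strong disorder. *Bernoulli*, 2003.
- Faliszewski, P. and Hemaspaandra, L. The complexity of power-index comparison. *Theoretical Computer Science*, 2009.
- Hemachandra, L. The strong exponential hierarchy collapses. *Journal of Computer and System Sciences*, 1989.
- Kalai, A. T. and Teng, S.-H. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.
- Maene, J. and De Raedt, L. The gradient of algebraic model counting. arXiv:2502.18406, 2025.
- Maene, J., Derkinderen, V., and De Raedt, L. On the hardness of probabilistic neurosymbolic learning. *ICML*, 2024.
- Manhaeve, R., Dumančić, S., Kimmig, A., Demeester, T., and De Raedt, L. DeepProbLog: neural probabilistic logic programming. *NeurIPS*, 2018.
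- Polyak, B. T. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 1963.
- Russo, L. On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1981.
- Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.
- Stockmeyer, L. The complexity of approximate counting. *STOC*, 1983.
- Toda, S. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 1991.
- Trevisan, L. A note on approximate counting for k-DNF. *APPROX-RANDOM*, 2004.
- Valiant, L. G. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 1979.
- Xu, J., Zhang, Z., Friedman, T., Liang, Y., and Van den Broeck, G. A semantic loss function for deep learning with symbolic knowledge. *ICML*, 2018.

## A. Proofs

### A.1. Theorem 3.1

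Computing the number $i(G)$ of independent sets of a graph is #P-hard, as it is the counting problem for monotone 2-CNFs (Valiant, 1979). Adding an isolated vertex doubles $i(G)$, and adding a vertex adjacent to all others increases it by one. Hence we can realize any positive integer $c$ as $i(G_0)$ with $O(\log c)$ vertices.

Binary search determines $i(G)$ by comparing $2i(G)$ with odd integers. It thus suffices to find the sign of $D=i(G_1)-i(G_0)\ne0$, for disjoint graphs with $N$ vertices in total.

Let $\psi$ have a variable for each vertex and one more variable $z$. Its clauses are $\neg v\vee\neg v'$ for each edge $vv'$, then $\neg z\vee\neg v$ for each vertex $v$ of $G_0$, and $z\vee\neg v$ for each vertex $v$ of $G_1$. It has $i(G_1)$ models with $z$ true and $i(G_0)$ models with $z$ false.

(a) For a clause $C$, let $\bar C$ negate all its vertex literals. With a new variable $u$, set
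$$\phi=\bigwedge_{C\in\psi}(u\vee C)\wedge(\neg u\vee\bar C).$$
Flipping $u$ and all vertex variables permutes the models of this 3-CNF. At weights $1/2$, all partial derivatives therefore vanish except $\partial_zZ=2^{-N}D$. An approximation of $\partial_zZ$ or of $\nabla Z$ reveals the sign of $D$.

(b) In $\psi$, replace each vertex variable by the parity of $r$ fresh variables. Such a parity has a formula of size $O(r^2)$. For any admissible weights, it is true with probability within $(1-2\alpha)^r/2$ of $1/2$. It follows that
$$|\partial_zZ-2^{-N}D|\le N(1-2\alpha)^r,$$
and each of the other $Nr$ derivatives has magnitude at most $(1-2\alpha)^{r-1}$.

Choose $r=O(N/\alpha^2)$ so that $Nr(1-2\alpha)^{r-1}\le2^{-N}/4$. Then $\partial_zZ$ has the sign of $D$, and $\|\nabla Z\|\le\frac43|\partial_zZ|$. An error of $\|\nabla Z\|/2$ cannot change this sign. ∎

### A.2. Lemma 4.1

(a) Let $f$ be affine on $[0,1]$, and let $t_0$ minimize $|f|$ there. Either $t_0$ is a root, or $f$ has constant sign and $t_0$ may be taken to be an endpoint. In both cases, $|f(t)|\ge|t-t_0|\max_{[0,1]}|f|$. The density bound gives
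$$\mathbb E|w_i-t_0|^{-1/2}\le\frac1\sigma\int_{-\sigma/2}^{\sigma/2}|t|^{-1/2}\,dt=\sqrt{8/\sigma}.$$
Hence $\mathbb E|f(w_i)|^{-1/2}\le\sqrt{8/\sigma}\,|f(a_i)|^{-1/2}$. If $p[a]\ne0$, apply this to the variables of $S$ one at a time. If $p[a]=0$, there is nothing to prove.

(b) Join a maximizer and a minimizer of $Z[a]$ by a path of at most $r$ edges in the cube. Some edge, at a vertex $a$ and in a direction $i$, has $|(\partial_iZ)[a]|\ge\mathrm{osc}_S/r$. This edge can be chosen from the weights outside $S$ alone. Apply (a) to $p=\partial_iZ$ and use Markov's inequality. ∎

### A.3. Theorem 4.3

If $J_x=0$, the derivative vanishes and the estimator is exact. So assume $J_x>0$, and let
$$J_x^+=\mathrm{WMC}\big((\phi\mid x)\wedge\neg(\phi\mid\neg x)\big),\qquad J_x^-=\mathrm{WMC}\big(\neg(\phi\mid x)\wedge(\phi\mid\neg x)\big).$$
Then $J_x=J_x^++J_x^-$ and $\partial_xZ=J_x^+-J_x^-$, which proves unbiasedness.

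(a) The sampled sign has a mean of magnitude $1/\kappa_x$. Hoeffding's inequality bounds the failure probability by $2\exp(-s\epsilon^2/(2\kappa_x^2))$. Every model of $\phi^x$ extends to a model of $\phi$, so $Z\ge w(x)w(\neg x)J_x$. The gap in (1) is therefore at most $1/\kappa_x$.

(b) Put $p=\partial_xZ$. Let $a_j$ assign the variables of $C_j$ other than $x$ so that their literals in $C_j$ are false. Under $a_j$, one of $\phi\mid x$ and $\phi\mid\neg x$ is identically false. No cancellation remains, and so
$$|p[a_j]|=\mathrm{WMC}(\phi^x\mid a_j)\ge\mathrm{WMC}(\phi^x\wedge a_j).$$
Every model of $\phi^x$ extends some $a_j$, because flipping $x$ must falsify some $C_j$. Hence $J_x\le\sum_j|p[a_j]|$ and
$$\sqrt{\kappa_x}\le\sum_j|p[a_j]/p(w)|^{1/2}.$$
Lemma 4.1(a) now gives (2). By Markov's inequality, $\kappa_x\le(2\Delta/\delta)^2(8/\sigma)^{k-1}$ except with probability $\delta/2$. Apply part (a) with $\delta/2$. ∎

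### A.4. Theorem 5.4

For each clause $C$, fix a set $S_C$ of $\min(|C|,r)$ of its variables. By Lemma 4.1(b) and a union bound, with probability at least $1-\delta$ we have $\|\nabla Z\|\ge t_\delta\,\mathrm{osc}_{S_C}$ for every $C$. It remains to find a clause with $\mathrm{osc}_{S_C}\ge\mathrm{WMC}(\psi)$. We use that $Z$ is a convex combination of the values $Z[a]$.

If $|C|\le r$, then the assignment $a$ that falsifies $C$ has $Z[a]=0$. Hence $\mathrm{osc}_{S_C}\ge Z$.

If there is no such clause, take the clause $C$ most likely to be false. It is false with probability at least $(1-Z)/m$. Let $a$ falsify its $r$ chosen literals. This multiplies that probability by at least $(1-\alpha)^{-r}\ge2m$. Thus $1-Z[a]\ge2(1-Z)$, and $\mathrm{osc}_{S_C}\ge1-Z$. ∎

### A.5. Lemma 6.1

Round the weights to $b=\lceil\log_2(16N/(\epsilon\zeta))\rceil$ bits. Each count changes by a factor within $e^{\pm\epsilon/8}$. Replace $x_i$ by the test that $b$ fresh bits encode an integer below $2^bw_i$. Each count is now a known multiple of an unweighted count.

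For one formula of the list, take the conjunction of $r$ disjoint copies, with $V$ variables and $Q$ models. Draw $V$ independent uniform affine equations over $\mathbb F_2$. Let $\tau$ be the largest $u\le V$ such that some model satisfies the first $u$ equations, with $\tau=-1$ if $Q=0$.

Suppose that $Q\ge1$. The models survive the equations pairwise independently, so the inequalities of Markov and Chebyshev give
$$\Pr(\tau\ge u)\le Q2^{-u},\qquad\Pr(\tau<u)\le2^u/Q.$$
Hence $|\tau-\log_2Q|\le\log_2(4N/\delta)$ except with probability $\delta/N$. For $r=\lceil8\epsilon^{-1}\log_2(4N/\delta)\rceil$, the number $2^{\tau/r}$ is then within a factor $e^{\pm\epsilon/8}$ of the unweighted count. A union bound covers the whole list.

To find all values $\tau_j$ together, ask whether there are integers $u_j\in[-1,V_j]$ with $\sum_ju_j\ge U$ such that, for each $u_j\ge0$, some model of the $j$th conjunction satisfies its first $u_j$ equations. This is a SAT instance of polynomial size. Binary search finds the largest feasible $U$ in $O(\log B)$ calls. Any witness for that $U$ has $u_j=\tau_j$ for all $j$. ∎

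### A.6. Theorem 6.2

(a) By (2) and a union bound, all $\kappa_x$ are at most $\kappa=(3nm/\delta)^2(8/\sigma)^k$, except with probability $\delta/3$. All literal weights are at least $\sigma\delta/(6n)$, except with probability $\delta/3$. Apply Lemma 6.1 to the $2n$ counts $J_x^\pm$, with relative error $\epsilon/\kappa$ and failure probability $\delta/3$. The error in each difference $J_x^+-J_x^-$ is at most $\epsilon J_x/\kappa\le\epsilon|\partial_xZ|$.

(b) Take $\psi$ and $t=t_{\delta/2}$ from Theorem 5.4. Apply Lemma 6.1 to $\psi\mid l$ for all $2n$ literals $l$, with relative error $\epsilon\alpha t/(2\sqrt n)$ and failure probability $\delta/2$. Each of these counts is at most $\mathrm{WMC}(\psi)/\alpha$. Their differences thus give $\nabla\mathrm{WMC}(\psi)=\pm\nabla Z$ with error at most $\epsilon t\,\mathrm{WMC}(\psi)\le\epsilon\|\nabla Z\|$. ∎

## B. Proof of Theorem 5.3

We write $a\lesssim b$ if $a\le(\alpha\sigma)^{-ck^2}b$ for an absolute constant $c$. In this appendix, $\mathbb E$ and $\Pr$ refer to the weights. For fixed weights, $\langle\cdot\rangle$ averages over independent implicants $\pi,\pi'\in\Pi$, each drawn with probability $P(\pi;w)/Z$. We write $i\in\pi$ when $\pi$ assigns $x_i$, and define
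$$d=\min_{\pi\in\Pi}|\pi|\ge1,\qquad q_i=\langle\mathbb 1(i\in\pi)\rangle,\qquad R=X(\pi)\cdot X(\pi'),\qquad A=1+\langle R^2\rangle.$$
Neither $\Pi$ nor $d$ depends on $w$. Since $\langle X\rangle=g$, the *overlap* $R$ satisfies $\langle R\rangle=\|g\|^2$. In particular, $\|g\|\le A^{1/4}$.

We first show that the loss and the second moment of $X$ are both of order $d$. We then show that $A$ is rarely much smaller than $d^2$, and transfer this bound to $\|g\|^4$.

For small $d$, we use a direct estimate. If $S$ is the set of variables of a clause, then $\mathrm{osc}_S\ge Z$, as in Appendix A.4. Lemma 4.1(b) gives
$$\Pr(\|g\|<t)\lesssim\sqrt t.\tag{3}$$

### B.1. The size of an implicant

**Lemma B.1.** *There is a number $D\lesssim d$ such that, for every $w\in[\alpha,1-\alpha]^n$,*
$$d\lesssim L\lesssim d,\qquad\big\langle|\pi|^3\,\mathbb 1(|\pi|>D)\big\rangle\lesssim1.$$
*In particular, $\langle|\pi|^p\rangle\lesssim d^p$ for $0\le p\le3$.*

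*Proof.* Run the shrinking procedure on a random interpretation with weights $w$. Inspect the selected clauses one at a time, and stop if any clause becomes false. A selected clause has at most $k$ variables, all unread, so it is falsified with conditional probability at least $\alpha^k$.

An implicant of size at least $t$ must pass at least $t/k$ inspections. With $\beta=\alpha^k/k$, this gives
$$\sum_{\pi\in\Pi:\,|\pi|\ge t}P(\pi;w)\le e^{-\beta t}.$$
Therefore $\alpha^d\le Z\le e^{-\beta d}$, which proves the first claim.

Set $D=2d\ln(1/\alpha)/\beta$. For $t\ge D$, we have $\langle\mathbb 1(|\pi|\ge t)\rangle\le\alpha^{-d}e^{-\beta t}\le e^{-\beta t/2}$. The second claim follows from $\sum_{t\ge1}t^3e^{-\beta t/2}\lesssim1$. ∎

Since $\|X\|^2\le|\pi|/\alpha^2$, this proves part (a) of the theorem. Since $|R|\le|\pi|/\alpha^2$, it also gives
$$\sum_iq_i\lesssim d,\qquad1\le A\lesssim d^2.\tag{4}$$

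### B.2. Stability of the overlap

Let $w^i$ be $w$ with $w_i$ replaced by $1/2$, and let $u_i=\ln A(w^i)-\ln A(w)$.

**Lemma B.2.** *For every $w\in[\alpha,1-\alpha]^n$, we have $|u_i|\lesssim1$ and $\sum_i|u_i|\lesssim d$.*

*Proof.* Consider a sum of positive terms. Suppose that terms carrying a fraction $q$ of the sum change by factors in $[1/\Lambda,\Lambda]$, and that the others are unchanged. The sum then changes by a factor between $1-q+q/\Lambda\ge\Lambda^{-q}$ and $1+q\Lambda$. Its logarithm thus changes by at most $q\Lambda$.

We apply this to the passage from $w$ to $w^i$. In $Z=\sum_\pi P(\pi;w)$, the fraction is $q_i$ and we may take $\Lambda=1/\alpha$. In
$$Z^2A=\sum_{\pi,\pi'}P(\pi;w)P(\pi';w)(1+R^2),$$
only terms with $i\in\pi$ or $i\in\pi'$ change. The overlap $R$ changes by at most $2/\alpha^2$, and $1+(R+c)^2\le2(1+c^2)(1+R^2)$ for all real $R$ and $c$. So here $\Lambda\lesssim1$, and the fraction is
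$$\tilde q_i=\big\langle(1+R^2)\,\mathbb 1(i\in\pi\text{ or }i\in\pi')\big\rangle/A.$$
Thus $|u_i|\lesssim q_i+\tilde q_i\le2$. Finally, $A\ge1$ and Lemma B.1 give
$$\sum_i\tilde q_i\le\frac{2\langle(1+R^2)|\pi|\rangle}{A}\le2D+2\big\langle(1+\alpha^{-4}|\pi|^2)\,|\pi|\,\mathbb 1(|\pi|>D)\big\rangle\lesssim d.\qquad∎$$

### B.3. A test function for clauses

For a literal $l$, let $\mu_l$ and $v_l$ be the mean and variance of $w(l)$. The density bound implies $v_l\ge\sigma^2/12$. For a clause $C$ of at most $k$ literals, define
$$y_l=1-\frac{\mu_l\,(w(l)-\mu_l)}{v_l},\qquad y_C=\prod_{l\in C}y_l.$$
With $H=(13/\sigma^2)^k$, these satisfy
$$\mathbb E[y_l\,w(l)]=0,\qquad\mathbb E\,y_C=1,\qquad|y_C|\le H.\tag{5}$$
Let $\mathcal F_j(\pi)$ be the family of residual clauses selected in round $j$ on the way to $\pi$. Set $\gamma=1/(8kH^2)$ and $c_0=\gamma^k/(4k)$, so that $1/c_0\lesssim1$. Define
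$$Y(\pi)=\sum_{j=1}^k\gamma^j\sum_{C\in\mathcal F_j(\pi)}y_C.$$
The next lemma bounds $Y$ from below for all implicants at once. It is the step that needs the number of rounds to be bounded.

**Lemma B.3.** *There is a function $W(w)\ge0$ with $\mathbb EW\le\ln(1+k)$ such that $Y(\pi)\ge c_0d-W$ for every $\pi\in\Pi$.*

*Proof.* Let $\mathcal R_j$ be the set of partial assignments that can occur at the start of round $j$. The procedure is deterministic, so distinct members of $\mathcal R_j$ are inconsistent. Hence $\sum_{\rho\in\mathcal R_j}2^{-|\rho|}\le1$.

Each $\rho\in\mathcal R_j$ determines the family $\mathcal F(\rho)$ selected next. Put
$$E_\rho=\exp\Big(H^{-2}\Big(\tfrac12|\mathcal F(\rho)|-\sum_{C\in\mathcal F(\rho)}y_C\Big)\Big).$$
The clauses of $\mathcal F(\rho)$ are variable-disjoint, so their values $y_C$ are independent. Hoeffding's lemma gives $\mathbb E\exp(H^{-2}(1-y_C))\le\exp(H^{-2}/2)$, and therefore $\mathbb EE_\rho\le1$. Define
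$$W=\ln\Big(1+\sum_{j=1}^k\sum_{\rho\in\mathcal R_j}e^{-|\rho|}E_\rho\Big).$$
Jensen's inequality gives $\mathbb EW\le\ln(1+k)$.

Fix $\pi$ and write $\nu_j=|\mathcal F_j(\pi)|$. At the start of round $j$, we have $|\rho|\le k\sum_{j'<j}\nu_{j'}$. Since $e^{-|\rho|}E_\rho\le e^W$,
$$\sum_{C\in\mathcal F_j(\pi)}y_C\ge\frac{\nu_j}2-H^2\Big(k\sum_{j'<j}\nu_{j'}+W\Big).$$
Multiply by $\gamma^j$ and sum over $j$. Using $\sum_{j>j'}\gamma^j\le2\gamma^{j'+1}$ and $2kH^2\gamma=1/4$, we obtain
$$Y(\pi)\ge\frac14\sum_j\gamma^j\nu_j-W.$$
The claim follows from $k\sum_j\nu_j\ge|\pi|\ge d$. ∎

### B.4. A negative moment of the overlap

**Lemma B.4.** *We have $d\lesssim\mathbb E\|g\|^2$. Moreover, there is a constant $\theta\in(0,1/4]$ with $1/\theta\lesssim1$ such that $\mathbb E(d^2/A)^\theta\lesssim1$.*

*Proof.* Let $\theta\ge0$ be small enough that $\theta|u_i|\le1$ always holds. Put $h=A^{-\theta}\le1$ and $f=h/Z$.

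Fix $\pi$ and a selected clause $C$. Some literal $l\in C$ belongs to $\pi$, and we let $i=i(\pi,C)$ be the index of its variable. In the product $f(w^i)P(\pi;w)y_C$, the only factor that depends on $w_i$ is $w(l)y_l$. By (5), this product has mean zero. Consequently,
$$\mathbb E[h\langle Y\rangle]=\sum_{\pi\in\Pi}\sum_{j=1}^k\gamma^j\sum_{C\in\mathcal F_j(\pi)}\mathbb E\Big[\big(f(w)-f(w^{i(\pi,C)})\big)P(\pi;w)\,y_C\Big].$$
For a fixed $\pi$, all selected clauses are variable-disjoint, also across rounds. Each $i\in\pi$ is thus used at most once, and
$$\mathbb E[h\langle Y\rangle]\le H\,\mathbb E\Big[h\sum_iq_i\Big|1-\frac{f(w^i)}{f(w)}\Big|\Big].\tag{6}$$

Multilinearity gives $Z(w^i)=Z(w)\big(1+(\frac12-w_i)g_i\big)$. Comparing term by term also gives $Z(w^i)\ge Z(w)/2$. Hence $|1-Z(w)/Z(w^i)|\le|g_i|$, and
$$\Big|1-\frac{f(w^i)}{f(w)}\Big|=\Big|1-\frac{Z(w)}{Z(w^i)}e^{-\theta u_i}\Big|\le|g_i|+4\theta|u_i|.$$
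By Cauchy–Schwarz, $q_i\le1$ and (4), we have $\sum_iq_i|g_i|\lesssim\sqrt d\,\|g\|$. By Lemma B.2, we have $\sum_iq_i|u_i|\lesssim d$. Combining (6) with Lemma B.3 yields a constant $K_1\lesssim1$, independent of $\theta$, such that
$$c_0d\;\mathbb Eh\le\ln(1+k)+K_1\sqrt d\;\mathbb E[h\|g\|]+K_1\theta d\;\mathbb Eh.\tag{7}$$

First take $\theta=0$. If $c_0d\ge2\ln(1+k)$, then (7) gives $\sqrt d\lesssim\mathbb E\|g\|$, and so $d\lesssim\mathbb E\|g\|^2$. Otherwise $d\lesssim1$, and (3) gives $1\lesssim\mathbb E\|g\|^2$. This proves the first claim.

Now choose $0<\theta\le\min\{1/4,\,c_0/(2K_1)\}$ with $\theta|u_i|\le1$. By Lemma B.2, we can do so with $1/\theta\lesssim1$. The last term of (7) is then at most half of its left side. By (4),
$$h\|g\|\le A^{1/4-\theta}\lesssim d^{1/2-2\theta}.$$
Thus $\mathbb EA^{-\theta}\lesssim d^{-1}+d^{-2\theta}\lesssim d^{-2\theta}$. ∎

Since $L\lesssim d$, the first claim proves part (b) of the theorem.

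### B.5. From the overlap to the gradient

The overlap is signed, so $\langle R\rangle$ could be small while $\langle R^2\rangle$ is large. We show that this is unlikely.

Let $b_i=\|\partial_i\nabla Z\|/Z$. We have $\partial_i^2Z=0$, and $\partial_i\partial_jZ/Z=\langle X_iX_j\rangle$ for $j\ne i$. Therefore
$$\langle R^2\rangle=\sum_{i,j}\langle X_iX_j\rangle^2=\sum_i\langle X_i^2\rangle^2+\sum_ib_i^2.$$
Here $\langle X_i^2\rangle^2\le\alpha^{-4}q_i$ and $b_i\le\langle|X_i|\,\|X\|\rangle$. Lemma B.1 and (4) give
$$A\lesssim d+\sum_ib_i^2,\qquad\sum_ib_i^2\lesssim d^2,\qquad\sum_ib_i\le\alpha^{-2}\langle|\pi|^{3/2}\rangle\lesssim d^{3/2}.\tag{8}$$

Condition on all weights except $w_i$. The vector $\nabla Z$ is affine in $w_i$, with constant slope $\partial_i\nabla Z$. Projecting onto this slope shows that $\|\nabla Z\|\ge|w_i-t_0|\,\|\partial_i\nabla Z\|$ for some real $t_0$. The event $\|g\|<tb_i$ thus has conditional probability at most $2t/\sigma$.

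As $w_i$ varies in $[\alpha,1-\alpha]$, the count $Z$ changes by a factor of at most $1/\alpha$, and hence so does $b_i$. It follows that
$$T:=\sum_ib_i^2\,\mathbb 1(\|g\|<tb_i)\qquad\text{satisfies}\qquad\mathbb ET\le\frac{2t}{\sigma\alpha^2}\,\mathbb E\sum_ib_i^2\lesssim td^2.$$
Every index not counted in $T$ has $b_i^2\le b_i\|g\|/t$. By (8),
$$A\lesssim d+T+d^{3/2}\|g\|/t.\tag{9}$$

Fix $\xi\in(0,1)$ and take $t=\xi^2$. We bound the probability that $\|g\|<\xi^4\sqrt d$ in two cases.

- If $d<1/\xi$, the event implies $\|g\|<\xi^2$. By (3), its probability is $\lesssim\xi$.
- If $d\ge1/\xi$, then by (9) the event implies that $T>\xi d^2$ or $A\le K_2\xi d^2$, for a constant $K_2\lesssim1$. By Markov's inequality, the first alternative has probability $\lesssim\xi$. By Lemma B.4, the second has probability $\lesssim\xi^\theta$.

In both cases, $\Pr(\|g\|^2<\xi^8d)\lesssim\xi^\theta$. This bound is trivial for $\xi\ge1$. Since $L\le d\ln(1/\alpha)$, the choice $\xi^8=\eta\ln(1/\alpha)$ gives
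$$\Pr(\|g\|^2<\eta L)\lesssim\eta^{\theta/8}.$$
As $1/\theta\lesssim1$, this proves part (c). ∎
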